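\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{dwd}[1][Proof]{\par\noindent{\bf #1.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rema}{Remark}
\newtheorem{lema}{Lemma}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\ls{\leqslant}
\def\gs{\geqslant}

\begin{document}

\title{\bf Limits of concentration above the modulus of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the chaining bound on the modulus of continuity can be improved for processes on $[0,1]$ with the distance $|s-t|^H$, $0<H<1$. Under exponential Orlicz or Gaussian control of increments we find, up to a constant factor, the largest probability of crossing a monotone boundary. The Gaussian bound is attained by processes with the same two dimensional marginals as fractional Brownian motion. For one of them the constant $5$ in the Chung--Erd\H os--Sirao test ($H=1/2$) becomes $9$. We also construct a Gaussian process with $H$-H\"older paths, and a process with the same three dimensional marginals which needs the whole logarithmic factor given by chaining.
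\end{abstract}

\section{Introduction}

In this paper we give lower bounds for concentration above the modulus of continuity. Bednorz \cite[Proposition 2]{Bed} showed that if the increments of $X$ are controlled by a distance $d$ and a Young function $\psi$ of exponential type, then
\begin{equation}\label{bed}
|X(s)-X(t)|\ls A\tau(s,t)+Bd(s,t)\psi^{-1}(Z)\quad\mbox{for all } s,t,\qquad \E Z\ls 1,
\end{equation}
where $\tau$ is built from an admissible net. For subgaussian increments on $[0,1]$ with $d(s,t)=h^H$, $h=|s-t|$, $0<H<1$, this gives $\tau\asymp h^H\sqrt{\log(e/h)}$. In particular it applies to fractional Brownian motion $B_H$ \cite[Corollary 3]{Bed}. The argument uses the law of the process at two points at a time. We ask, for this distance, what is the best that any such argument can give.

For the class of all processes with bounded increments, moduli of this kind are minimal up to a constant factor, by Kwapie\'n and Rosi\'nski \cite{KR} (see also \cite{Bed2}). D\"umbgen and Spokoiny \cite{DS} obtained the right leading constant for subgaussian processes, with an unspecified multiple of a $\log\log$ correction. For Brownian motion itself there is the integral test of Chung, Erd\H os and Sirao \cite{CES}. Recent sharp results on moduli assume joint Gaussianity \cite{LZ} or independence of increments \cite{Mies}. F\"ollmer, Wu and Yor \cite{FWY} constructed non-Brownian processes with the $k$ dimensional marginals of Brownian motion. Our two main examples take from them the idea of perturbing a Gaussian law without changing its marginals of low order.

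We begin with the assumption of \cite{Bed} for $\psi(x)=2^{x^p}-1$, $p\gs1$, and compute the worst probability of crossing a monotone boundary up to a constant factor (Theorem \ref{t1}). Next we show that knowing exact Gaussian marginals need not help. There is an $H$-H\"older Gaussian process, with canonical distance comparable to $d$, whose three dimensional marginals are shared by a process with modulus of the full order $\tau$ (Theorem \ref{t2}). Here three cannot be replaced by four.

Finally we treat fractional Brownian motion (Theorem \ref{t3}). We obtain an exact integral test, which shows that the bound
$$
|X(s)-X(t)|\ls h^H\sqrt{2\log(1/h)+\beta\log\log(1/h)}\quad\mbox{for all small } h
$$
holds a.s. for every continuous process with the two dimensional marginals of $B_H$ if and only if $\beta>1+4/H$. With three dimensional marginals $\beta>1+2/H$ suffices. For Brownian motion these thresholds are $9$ and the classical $5$.

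\section{Control of increments and marginals}

We fix $H\in(0,1)$ and consider processes on $[0,1]$ with continuous paths. Positive constants $c,C,K$, and those implicit in $\asymp$, depend only on $H$ and, where it occurs, on $p$. We write $\N=\{0,1,\dots\}$, denote by $\Psi$ the standard normal tail, and put
$$
\xi_X(s,t)=\frac{X(t)-X(s)}{(t-s)^H},\qquad s<t.
$$
The assumption of \cite{Bed}, for $\varphi_p(x)=2^{x^p}-1$ and $p\gs1$, reads
\begin{equation}\label{orl}
\E\varphi_p(|\xi_X(s,t)|)\ls1\quad\mbox{for all } s<t.
\end{equation}
Its Gaussian counterpart is
\begin{equation}\label{gau}
\P(|\xi_X(s,t)|>x)\ls2\Psi(x)\quad\mbox{for all } s<t,\ x>0.
\end{equation}
We call $X$ a {\it $k$-twin} of $G$ if $(X(t_i))_{i\ls k}$ and $(G(t_i))_{i\ls k}$ have the same law for all $t_1,\dots,t_k$. Every $2$-twin of $B_H$ satisfies (\ref{gau}).

A {\it boundary} is a non-increasing function $\phi:(0,1]\to[1,\infty)$ which is constant on $[1/2,1]$. We say that $X$ {\it crosses} $\phi$ if $|\xi_X(s,t)|>\phi(t-s)$ for some $s<t$. It crosses $\phi$ {\it at small scales} if this happens with arbitrarily small $t-s$. Let
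$$
I_\alpha(\phi)=\int_0^1\phi(h)^\alpha\Psi(\phi(h))\frac{dh}{h^2},\qquad
J_p(\phi)=\int_0^1\phi(h)^{2p/H}2^{-\phi(h)^p}\frac{dh}{h^2}.
$$
Both integrands have the form $F(\phi(h))h^{-2}$, where $F(u')\ls CF(u)$ for $u'\gs u\gs1$. Hence, with $\phi_j=\phi(2^{-j})$, for every integer $L\gs1$
\begin{equation}\label{dya}
c\sum_{j\in\N}2^jF(\phi_j)\ls\int_0^1F(\phi(h))\frac{dh}{h^2}\ls C2^L\sum_{j\in L\N}2^jF(\phi_{j+1}).
\end{equation}

We use three standard facts. First, by the chaining tail bound \cite[Theorem 3.2]{Dir}, condition (\ref{orl}) implies that for every interval $I\subset[0,1]$
\begin{equation}\label{osc}
\P\Big(\sup_{s,t\in I}|X(t)-X(s)|>Kx|I|^H\Big)\ls e^{-x^p},\qquad x\gs1.
\end{equation}
Condition (\ref{gau}) implies the same with $p=2$.

Second, let $P$ be a centered Gaussian measure, $y$ a vector of its Cameron--Martin space with norm $|y|$, and $y^*$ the associated $N(0,|y|^2)$ variable. By the Cameron--Martin formula, for every measurable set $\Gamma$
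\begin{equation}\label{cm}
(P|_\Gamma)*\delta_y\ls\exp\Big(\sup_\Gamma y^*+|y|^2/2\Big)P.
\end{equation}

Third, for a finitely supported signed measure $\mu$ of total mass zero,
\begin{equation}\label{spec}
\E\Big(\int B_H\,d\mu\Big)^2=c_H\int_\R|\hat\mu(\omega)|^2|\omega|^{-2H-1}d\omega.
\end{equation}
It follows that smooth functions are dense in the Cameron--Martin space of $B_H$. It also follows that a Lipschitz $f$ with $f(0)=0$ has squared norm there at most $C\int|\widehat{f'}(\omega)|^2|\omega|^{2H-1}d\omega$, where $f'$ is extended by zero.

\section{The crossing probability for one distance}

The upper bound comes from applying (\ref{osc}) on a grid of the right mesh.

\begin{prop}\label{p1}
The probability that $X$ crosses a boundary $\phi$ is at most $CJ_p(\phi)$ under (\ref{orl}), and at most $CI_{4/H}(\phi)$ under (\ref{gau}). If the relevant integral is finite, then a.s. $X$ does not cross $\phi$ at small scales.
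\end{prop}
\begin{dwd}
Let $T(x)=2^{-x^p}$ in the first case. In the second let $T=\Psi$ and $p=2$. Put $u=\phi_j$. By (\ref{dya}) and the Borel--Cantelli lemma, it suffices to bound by $C2^ju^{2p/H}T(u)$ the probability that $|\xi_X(s,t)|>u$ for some pair with $2^{-j-1}<t-s\ls2^{-j}$. We may assume that $u$ is large.

Take the grid of mesh $2^{-j}/n$, where $n=\lceil u^{p/H}\rceil$. By (\ref{osc}), outside an event of probability $2^jne^{-u^p}$ the oscillation on each grid interval is at most $Ku^{1-p}2^{-jH}$. Round $s$ up and $t$ down to grid points $s'<t'$. Then $|\xi_X(s,t)|>u$ forces $|\xi_X(s',t')|>u-4Ku^{1-p}$. There are at most $2^jn^2$ such grid pairs. It remains to note that $T(u-4Ku^{1-p})+e^{-u^p}\ls CT(u)$.
\end{dwd}

Under (\ref{orl}) this union bound loses only a constant factor.

\begin{theo}\label{t1}
Let $p\gs1$. For every boundary $\phi$
$$
\sup\{\P(X\mbox{ crosses }\phi):\ X\mbox{ satisfies (\ref{orl})}\}\asymp\min\{1,J_p(\phi)\}.
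$$
\end{theo}
\begin{dwd}
Only the lower bound remains. We use a function whose H\"older norm is attained at a single pair, that is, a peaking function in the sense of \cite{Wea}. Let $b(x)=\frac12(1-|x|^H)_+$ and $f(x)=b(x-1)-b(x)$. Then $\xi_f(0,1)=1$, and we claim that for real $x<y$
\begin{equation}\label{peak}
|\xi_f(x,y)|\ls1-c\min\{1,|x|^H+|y-1|^H\}.
\end{equation}
Near $(0,1)$ this follows from
$$
0<f(y)-f(x)\ls1-\tfrac12(|x|^H+|y-1|^H),\qquad (y-x)^H\gs1-|x|-|y-1|.
$$
Moreover $|\xi_b(x,y)|\ls1/2$, with equality only if $0\in\{x,y\}$. So $|\xi_f|<1$ except at $(0,1)$. Finally $|\xi_f|\ls1/2+o(1)$ as $y-x\to0$, $\xi_f\to0$ as $y-x\to\infty$, and $f$ vanishes outside $[-1,2]$. Compactness gives (\ref{peak}).

Put $u_j^p=\max\{\phi_{j+1}^p+1,j\}$ and $n_j=4\lceil u_j^{p/H}\rceil$. At level $j$ take all pairs $s<t$ of the grid of mesh $2^{-j}/n_j$ with $2^{-j-1}\ls t-s\ls2^{-j}$. To each pair assign the path
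$$
x\mapsto u_j(t-s)^Hf\Big(\frac{x-s}{t-s}\Big)
$$
and the weight $2^{-u_j^p}$. All these paths cross $\phi$. Their total weight is at least $c\sum_j2^jn_j^22^{-u_j^p}$. This is at least $c$ if $u_j^p=j$ for some $j$, and at least $cJ_p(\phi)$ otherwise, by (\ref{dya}).

Fix $x<y$. We show that the weighted sum of $\varphi_p(|\xi(x,y)|)$ over all the paths is at most a constant $C_0$. At level $j$ at most $Cn_j^2$ paths contribute. By (\ref{peak}) each contributes at most
$$
2^{-cu_j^p\min\{1,\Delta\}},\qquad \Delta=\frac{|x-s|^H+|y-t|^H}{(t-s)^H}.
$$
The terms with $\Delta\gs4^{-H}$ sum to at most $C\sum_jn_j^22^{-cu_j^p}\ls C$, since $u_j^p\gs j$. Terms with $\Delta<4^{-H}$ occur at no more than three levels. For them $u_j^p\Delta\gs c(k^H+l^H)$, where $k,l$ are the integer parts of $|x-s|,|y-t|$ measured in mesh units. Their sum is therefore at most $C\sum_{k,l}2^{-c(k^H+l^H)}\ls C$.

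Now take a finite subfamily of total weight $W\gs c\min\{1,J_p(\phi)\}$. Let $X$ equal each of its paths with probability $\min\{1/C_0,1/W\}$ times the weight, and let $X=0$ otherwise. Then $X$ satisfies (\ref{orl}) and crosses $\phi$ with probability $\min\{W/C_0,1\}$.
\end{dwd}

\section{H\"older continuity and three dimensional marginals}

The processes just constructed are far from Gaussian. By the majorizing measure theorem \cite{Tal}, a separable process with the two dimensional marginals of a bounded centered Gaussian process is bounded. One might therefore hope that Gaussian marginals allow $\tau$ in (\ref{bed}) to be replaced by the true modulus of the Gaussian process. They do not.

\begin{theo}\label{t2}
There are a centered Gaussian process $G$ on $[0,1]$ with $\|G(t)-G(s)\|_2\asymp|t-s|^H$, and a $3$-twin $X$ of $G$, such that almost surely
$$
\sup_{s<t}|\xi_G(s,t)|<\infty,\qquad \limsup_{t-s\to0}\frac{|\xi_X(s,t)|}{\sqrt{\log(1/(t-s))}}\gs c.
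$$
\end{theo}
\begin{dwd}
{\it Step 1: a signed measure with vanishing marginals.} For finitely supported signed measures on $C[0,1]$, write $\mu\sim\nu$ if they have the same image under every map $f\mapsto f(x)$. Let $w(x)=x$, and let $r_{k,l}(x)=\min\{(kx-l)_+,1\}$ for integers $0\ls l<k$. Identifying numbers with constant functions, we have
$$
\sigma_k:=\delta_0+\sum_{l=0}^{k-1}(\delta_{l+r_{k,l}}-\delta_l)\sim\delta_{kw},
$$
because the sum telescopes at each $x$.

Fix $n$. For $0\ls k\ls n$ let $\alpha_k$ be the image of $\sigma_k$ under $f\mapsto kw-f$, and let $\beta_k$ be the image of $\sigma_{n-k}$ under $f\mapsto kw+f$. Then $\alpha_k\sim\delta_0$ and $\beta_k\sim\delta_{nw}$. Consequently
$$
\Sigma=\delta_{(0,nw)}-\sum_{k=0}^n\alpha_k\otimes\beta_k+\sum_{k=1}^n\alpha_k\otimes\beta_{k-1}
$$
has zero image under each of the maps $(U,Z)\mapsto(U(x),Z)$ and $(U,Z)\mapsto(U,Z(x))$. Apart from its first term, $\Sigma$ is a sum of at most $(2n+1)^3$ masses $\pm1$. They sit at points
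\begin{equation}\label{atoms}
(kw-f,\ k'w+\tilde f),\qquad k'\in\{k-1,k\},
\end{equation}
where each of $f,\tilde f$ is a constant in $[0,n]$, possibly plus one function $r_{q,l}$ with $q\ls n$.

\smallskip\noindent
{\it Step 2: a Gaussian law absorbs the negative part.} Let $H'=(1+H)/2$. For a large integer $i$ put $n=\lceil i^{1/10}\rceil$ and $u=\kappa\sqrt{\log i}$, where $\kappa>0$ is a small constant. Let $P_i$ be the law of the pair
$$
U=g+B,\qquad Z=U+g_i+n^{H'-1}B_i.
$$
Here $g,g_i$ are standard normal, $B,B_i$ are fractional Brownian motions of index $H'$, and all four are independent. Let $\Sigma_i$ be the image of $\Sigma$ under multiplication by $u/n$.

The Fourier transform of $r_{q,l}'$ is bounded by $\min\{1,q/|\omega|\}$. So $r_{q,l}$ has norm at most $Cq^{H'}$ in the Cameron--Martin space of $B$, and this includes $w=r_{1,0}$. Let $y=(y_1,y_2)$ be $u/n$ times one of the points (\ref{atoms}). Then $y_1$ has Cameron--Martin norm at most $Cu$ for $U$. The norm of $y_2-y_1$ for $Z-U$ is at most $(u/n)(2n+Cn^{1-H'}n^{H'})$. Hence $|y|\ls Cu$ for $P_i$.

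Let $\Gamma$ be the set where $y^*\ls|y|\sqrt{\log i}$ for all these $y$. Then $P_i(\Gamma^c)\ls Ci^{3/10}i^{-1/2}\to0$. For $\kappa$ small enough, (\ref{cm}) gives $(P_i|_\Gamma)*\delta_y\ls i^{1/10}P_i$. Since $3/10+1/10<1/2$, for $i\gs i_0$ we get
\begin{equation}\label{low}
\tilde P_i:=P_i+i^{-1/2}(P_i|_\Gamma)*\Sigma_i\gs i^{-1/2}(P_i|_\Gamma)*\delta_{(0,uw)}.
\end{equation}
Thus $\tilde P_i$ is a probability measure. By Step 1, the pairs $(U(x),Z)$ and $(U,Z(x))$ have the same laws under $\tilde P_i$ as under $P_i$.

\smallskip\noindent
{\it Step 3: the two processes.} Take a single $U$, and paths $Z_i$, $i\gs i_0$, which are independent given $U$. In the first model $(U,Z_i)$ has law $P_i$, and in the second it has law $\tilde P_i$.

Every triple $(Z_i(x),Z_j(x'),Z_k(x''))$ has the same law in both models. For distinct indices this follows by conditioning on $U$. For $i=j=k$ it holds because the law of $Z_i$ is unchanged. If $i=j\ne k$, then given $(U,Z_i)$ the variable $Z_k(x'')$ is normal with mean $U(x'')$ and a fixed variance. So the law of the triple is determined by that of $(U(x''),Z_i)$, which is unchanged.

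Extend $Z_i$ to $\R$ by its values at $0$ and $1$, multiply it by $(1-{\rm dist}(x,[0,1])/n)_+$, and call the result $\bar Z_i$. By Assouad's theorem \cite{Ass} there are $D<\infty$ and $\iota:[0,1]\to\R^D$ with $|\iota(t)-\iota(s)|\asymp|t-s|^H$. With an independent standard Gaussian vector $\zeta$, consider
$$
\langle\zeta,\iota(t)\rangle+\sum_{i\gs i_0}i^{-3H}\bar Z_i\big(i^3(t-1/i)\big).
$$
For large $i_0$ the summands have disjoint supports. Call this process $G$ in the first model and $X$ in the second. They have the same three dimensional marginals.

Let $[\,\cdot\,]$ be the $H$-H\"older seminorm. In the first model
$$
[\bar Z_i]\ls[B]+n^{H'-1}[B_i]+n^{-H}\|Z_i\|_\infty .
$$
By Fernique's theorem $|g_i|+[B_i]=O(\sqrt{\log i})$ a.s., so the right side is bounded in $i$. Hence $[G]<\infty$ a.s., and by the same theorem $\E[G]^2<\infty$. This gives the upper bound on $\|G(t)-G(s)\|_2$, and the term with $\iota$ gives the lower bound. The process $X$ is continuous on $(0,1]$ by construction, and at $0$ by Kolmogorov's criterion.

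In the second model, by (\ref{low}), the event $Z_i(1)-Z_i(0)\gs u/2$ has conditional probability at least $i^{-1/2}\pi_i$ given $U$, where
$$
\pi_i=P_i(\Gamma\cap\{Z(1)-Z(0)\gs-u/2\}\,|\,U).
$$
We have $\pi_i\to1$ in $L_1$. So the averages of $\pi_i$ with weights $i^{-1/2}$ tend to $1$ in $L_1$, and $\sum_i i^{-1/2}\pi_i=\infty$ a.s. By conditional independence, a.s.
$$
\xi_X(1/i,1/i+i^{-3})\gs\tfrac12\kappa\sqrt{\log i}-C|\zeta|
$$
for infinitely many $i$.
\end{dwd}

\begin{rema}
The example is extremal in two ways. By (\ref{bed}) the upper limit in Theorem \ref{t2} is finite. And if $X$ is a $4$-twin of $G$, then $\xi_X$ and $\xi_G$ have the same two dimensional marginals, so $X$ is $H$-H\"older by the majorizing measure theorem.
\end{rema}

\section{The crossing probability for fractional Brownian marginals}

For $B_H$ the modulus $\tau$ has the right order, so the question becomes a finer one. The main result of this section says that Proposition \ref{p1} stays sharp when all two dimensional marginals are prescribed.

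\begin{theo}\label{t3}
\begin{enumerate}
\item[(i)] For every boundary $\phi$
$$
\sup\{\P(X\mbox{ crosses }\phi):\ X\mbox{ is a $2$-twin of }B_H\}\asymp\min\{1,I_{4/H}(\phi)\}.
$$
\item[(ii)] There is a $2$-twin $X^*$ of $B_H$ with the following property. For every boundary $\phi$, the probability that $X^*$ crosses $\phi$ at small scales is $0$ if $I_{4/H}(\phi)<\infty$ and $1$ otherwise.
\item[(iii)] A $3$-twin of $B_H$ crosses a boundary $\phi$ with probability at most $CI_{2/H}(\phi)$. If $I_{2/H}(\phi)<\infty$, then a.s. it does not cross $\phi$ at small scales.
\end{enumerate}
\end{theo}

The idea is to concentrate a large increment into two narrow spikes, one at each end. A spike placed at a uniform position cannot be seen at a single point. It can be seen at two nearby points. We therefore insert it only when a rare event occurs at the other end of the increment, and compensate when that event does not occur.

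We first build one spike. For large $m$ put
$$
R=\lfloor(\sqrt H\,m^2/8)^{1/H}\rfloor,\qquad \lambda_k^2=R^{-H}k^{-1-H},\qquad
D(x)=\frac2m\sum_{k=1}^R\frac{1-\cos2\pi kx}{k},
$$
$$
e(x)=\big(1,(\lambda_k\cos2\pi kx,\lambda_k\sin2\pi kx)_{1\ls k\ls R}\big)\in\R^{2R+1}.
$$
Write $z=(z_0,z')$ for vectors of $\R\times\R^{2R}$, and $\gamma$ for the standard Gaussian measure on this space. Define $y_\theta$ by $\langle y_\theta,e(x)\rangle=D(x-\theta)$. For large $m$ both $D$ and the first coordinate of $y_\theta$ lie in $[0,1]$, and
$$
|y_\theta'|^2=4m^{-2}R^H\sum_{k\ls R}k^{H-1}\ls m^2/16 .
$$
Let
$$
A=\{z:\ z_0\gs m,\ \sup_\theta|\langle z',y'_\theta\rangle|\ls m^2/8\}.
$$
Consider the measure $c_0R\,d\theta\otimes\gamma|_A$ on $[0,1]\times A$. Let $\sigma^+$ be its image under $(\theta,z)\mapsto z-y_\theta$, and $\sigma^-$ its image under $(\theta,z)\mapsto(z_0-D(\theta),z')$.

\begin{lema}\label{l1}
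For each $x$ the measures $\sigma^+$ and $\sigma^-$ have the same image under $z\mapsto\langle z,e(x)\rangle$. For a small absolute constant $c_0$ and all large $m$, we have $\sigma^-\ls\gamma$ and $\sigma^+\ls e^{m^2/4}\gamma$.
\end{lema}
\begin{dwd}
The first claim holds because $D(x-\theta)$ and $D(\theta)$ have the same law when $\theta$ is uniform.

For $1/R\ls|\theta|\ls1/2$, keep in $D(\theta)$ only the terms with $k\gs1/|\theta|$. By summation by parts the corresponding sum of $k^{-1}\cos2\pi k\theta$ is bounded. Hence $mD(\theta)\gs2\log(R|\theta|)-C$, and so $\int_0^1e^{-mD}\ls C/R$. By (\ref{cm}),
$$
\sigma^-\ls c_0R\int_0^1e^{-mD(\theta)+1/2}d\theta\ \gamma\ls\gamma,\qquad
\sigma^+\ls c_0Re^{m^2/8+m^2/16}\gamma\ls e^{m^2/4}\gamma .
$$
\end{dwd}

Next we join two spikes. Let $\eta_1,\eta_2$ be independent standard normal variables. Put $a(\eta)=1$ for $\eta>m$, and $a(\eta)=-\Psi(m)/(1-\Psi(m))$ otherwise. Then $\E a(\eta_i)=0$ and $a\gs-e^{-m^2/2}$. Given $\eta_1,\eta_2$, let $z^1,z^2$ be independent, where $z^i$ has the law
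$$
\gamma+a(\eta_{3-i})(\sigma^+-\sigma^-).
$$
By Lemma \ref{l1} this is a probability measure. Fix smooth functions $w_1,w_2$ supported in $(0,1/2)$ and $(1/2,1)$, and equal to $1$ on $T_1=[1/8,1/4]$ and $T_2=[3/4,7/8]$ respectively. Define the {\it block}
$$
Y(x)=w_2(x)\big(\eta_2+\langle z^2,e(x)\rangle\big)-w_1(x)\big(\eta_1+\langle z^1,e(x)\rangle\big).
$$
Let $Y^0$ be the same expression with $(\eta_1,\eta_2,z^1,z^2)$ standard Gaussian. The block has three properties.

\smallskip\noindent
(a) {\it $Y$ is a $2$-twin of $Y^0$.} For two points in the same half of $[0,1]$, note that $(\eta_i,z^i)$ is standard Gaussian, since $\E a(\eta_{3-i})=0$. For points in different halves, condition on $\eta_1,\eta_2$ and use the first claim of Lemma \ref{l1}.

\smallskip\noindent
(b) Call the block {\it quiet} if $\eta_1,\eta_2\ls m$. On this event the density of its variables with respect to the standard Gaussian law lies between $(1-e^{-m^2/4})^2$ and $(1+e^{-m^2/4})^2$.

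\smallskip\noindent
(c) When $\eta_1,\eta_2>m$, the law of $(z^1,z^2)$ dominates $\sigma^+\otimes\sigma^+$. After enlarging the probability space, we thus obtain an event on which $z^i=\tilde z^i-y_{\theta_i}$ with $\theta_i\in T_i$. We call the block {\it active} on this event. On it $(\theta_1,\theta_2,\eta_1,\eta_2,\tilde z^1,\tilde z^2)$ is distributed as the product of $(c_0R)^2d\theta_1d\theta_2$ and the standard Gaussian law restricted to
$$
A^*=(m,\infty)^2\times A^2 .
$$
Since $D(0)=0$, the values $Y(\theta_1),Y(\theta_2)$ do not change when $z^i$ is replaced by $\tilde z^i$.

\smallskip
We now put blocks at many scales. The parameters $\delta>0$, $L\in\N$ and $v\gs v_*$ will be used, where $\delta,L,v_*$ are chosen in this order and depend only on $H$. For $j\in L\N$ let
$$
v_j=\max\{v,\sqrt j\},\qquad m_j=\delta v_j/2,
$$
and let $R_j$ be the value of $R$ for $m=m_j$. The {\it cells} of level $j$ are the intervals $Q=[l2^{-j},(l+1)2^{-j})\subset[0,1]$. To each cell attach an independent block $Y$ with $m=m_j$, and put $Y_Q(t)=\delta2^{-jH}Y(2^jt-l)$. Define $Y^0_Q$ in the same way.

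\begin{lema}\label{l2}
There is $\delta=\delta(H)>0$ such that for every finitely supported signed measure $\mu$ on $[0,1]$
$$
\sum_Q\E\Big(\int Y_Q^0\,d\mu\Big)^2\ls\frac12\E\Big(\int B_H\,d\mu\Big)^2.
$$
\end{lema}
\begin{dwd}
We use only that $R_j\gs1$ is non-decreasing. All the processes vanish at $0$, so we may assume that $\mu$ has total mass zero. For a smooth compactly supported $f$, Parseval's identity for the periodization and the Cauchy--Schwarz inequality give
$$
\sum_{l\in\mathbb Z}\Big|\int f(x-l)\,d\mu\Big|^2\ls\sup_\omega\sum_{l\in\mathbb Z}|\hat f(\omega+l)|\cdot\int|\hat f|\,|\hat\mu|^2 .
$$
Apply this to the image of $\mu$ under $t\mapsto2^jt$ and to $f(x)=w_i(x)e^{2\pi{\rm i}kx}$, for which $|\hat f(\omega)|\ls C(1+|\omega-k|)^{-4}$. With $\lambda_0=1$, the cells of level $j$ contribute at most
$$
C\delta^2\int\frac{|\hat\mu(\omega)|^2}{|\omega|^{2H+1}}\,q_j(2^{-j}|\omega|)\,d\omega,\qquad
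q_j(x)=x^{2H+1}\sum_{k=0}^{R_j}\frac{\lambda_k^2}{(1+|x-k|)^4}.
$$
The sum $\sum_{k=1}^{R}k^{-1-H}(1+|x-k|)^{-4}$ is always at most $C(1+x)^{-1-H}$, and it is at most $Cx^{-4}$ for $x\gs2R$. Therefore
$$
q_j(x)\ls\min\{x,1/x\}+C\min\{x/R_j,R_j/x\}^H.
$$
Both $2^j$ and $2^jR_j$ at least double from one level to the next. So $\sum_jq_j(2^{-j}|\omega|)\ls C$, and the claim follows from (\ref{spec}).
\end{dwd}

By Lemma \ref{l2} there is a centered Gaussian process $V$, independent of the blocks, such that $V+\sum_QY^0_Q$ is a fractional Brownian motion. Put
$$
X^v=V+\sum_QY_Q .
$$
By (a) and independence, the series converges a.s. at each point and has the two dimensional marginals of $B_H$. We take its continuous modification, which is a $2$-twin of $B_H$. From now on $F(u)=u^{4/H}\Psi(u)$.

\begin{prop}\label{p2}
One can choose $L$ and $v_*$ so that the following holds. Let $v\gs v_*$, let $\Lambda\subset L\N$ be finite, and let $u_j\in[v_j,3v_j]$ for $j\in\Lambda$. Put $S=\sum_{j\in\Lambda}2^jF(u_j)$. Then with probability at least $c\min\{1,S\}$ there are $j\in\Lambda$ and $s<t$ such that
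$$
2^{-j-1}\ls t-s\ls2^{-j},\qquad \xi_{X^v}(s,t)>u_j .
$$
\end{prop}
\begin{dwd}
Write $\xi=\xi_{X^v}$. For a cell $Q$ of level $j\in\Lambda$, let $s,t\in Q$ be the points that correspond to $\theta_1,\theta_2$. Let $E_Q$ be the event that $Q$ is active, all other cells containing $s$ or $t$ are quiet, and $\xi(s,t)>u_j$. We apply the second moment method to $M=\sum_Q1_{E_Q}$. Note that $R_j^2\Psi(u_j)\asymp F(u_j)$.

Let $\P^0$ be the law under which all blocks are Gaussian, so that the process is $B_H$. Four points meet at most four cells of each level. For large $v_*$ both products $\prod_j(1\pm e^{-m_j^2/4})^8$ lie in $[1/2,2]$. By (b), on the event that the relevant cells are quiet, we may therefore make them Gaussian at the cost of a factor $2$. Since $X^v-Y_Q$ is independent of the block of $Q$, property (c) shows that $\P(E_Q)$ is within a factor $2$ of
\begin{equation}\label{first}
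(c_0R_j)^2\int_{T_1\times T_2}\P^0(\xi(s,t)>u_j,\ {\cal G})\,d\theta_1d\theta_2 .
\end{equation}
Here ${\cal G}$ is the event that the variables of $Q$ lie in $A^*$ and the other cells containing $s$ or $t$ are quiet.

\smallskip\noindent
{\it The first moment.} Fix $\theta_1,\theta_2$ and condition $\P^0$ on $\xi(s,t)=x$, where $x\in[u_j,u_j+1]\subset[v_j,4v_j]$. A linear combination $\zeta$ of the Gaussian variables then has mean $x\,{\rm Cov}(\zeta,\xi(s,t))$, and its variance does not increase. We check the three requirements of ${\cal G}$.

The four variables $\eta_i,z^i_0$ of $Q$ have covariance $\delta(\theta_2-\theta_1)^{-H}\in[\delta,2\delta]$ with $\xi(s,t)$. Their conditional means are at least $2m_j$, so each exceeds $m_j$ except with probability $\Psi(m_j)$.

The variable $\langle(z^i)',y'_\theta\rangle$ has covariance at most $2\delta$ in absolute value with $\xi(s,t)$. Its conditional mean is thus at most $16m_j$ in absolute value, and its standard deviation is at most $m_j/4$. As a function of $\theta$ it is a trigonometric polynomial of degree $R_j$. By Bernstein's inequality its sup norm is at most twice its largest absolute value at $8R_j$ equally spaced points. So the sup norm exceeds $m_j^2/8$ with probability at most $CR_je^{-cm_j^2}$.

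Any other cell containing $s$ or $t$ has level $j'$ with $|j-j'|\gs L$. The covariances of its variables $\eta_i$ with $\xi(s,t)$ are in absolute value at most
$$
C\delta2^{(j-j')H}\min\{1,2^{j'-j}\}\ls C\delta2^{-c|j-j'|}.
$$
Since $v_j\ls v_{j'}\sqrt{1+|j-j'|}$, we can choose $L$ so that their conditional means are at most $m_{j'}/2$. Then all these cells are quiet except with probability $4\sum_{j'}\Psi(m_{j'}/2)$.

For large $v_*$ the conditional probability of ${\cal G}$ is therefore at least $1/2$. Since $\Psi(u_j+1)\ls\Psi(u_j)/2$, formula (\ref{first}) gives $\P(E_Q)\asymp F(u_j)$. Hence $\E M\asymp S$.

\smallskip\noindent
{\it The second moment.} If $Q'\subsetneq Q$, then $E_Q\cap E_{Q'}=\emptyset$, because an active cell is not quiet. Let $Q,Q'$ be disjoint, of levels $j,j'$. Using (c) for both cells and (b) for the others, we get
\begin{equation}\label{second}
\P(E_Q\cap E_{Q'})\ls CR_j^2R_{j'}^2\sup\P^0\big(\xi(s,t)>u_j,\ \xi(s',t')>u_{j'}\big),
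\end{equation}
where the supremum is over the possible positions $s,t\in Q$ and $s',t'\in Q'$.

Let $r$ be the correlation of these two variables, and let $\Delta={\rm diam}(Q\cup Q')$. The intervals $[s,t]$ and $[s',t']$ are at distance at least $\Delta/8$. The covariance of the increments of $B_H$ over them is $H(2H-1)\int_s^t\int_{s'}^{t'}|x-y|^{2H-2}dy\,dx$. Thus
$$
|r|\ls\rho(Q,Q'):=C\big(|Q||Q'|/\Delta^2\big)^{1-H}.
$$
Moreover $r\ls r_0$ for some $r_0=r_0(H)\in(0,1)$. Indeed, if $r\gs1/2$, then the four points are $c\Delta$-separated. The claim then follows from scaling, compactness and the non-degeneracy of $B_H$.

Call $Q,Q'$ {\it close} if $\rho(Q,Q')u_ju_{j'}>1$. The derivative in $r$ of the Gaussian probability in (\ref{second}) is the bivariate normal density at $(u_j,u_{j'})$. For $0\ls r\ls r_0$ this density is at most
$$
Ce^{ru_ju_{j'}}u_ju_{j'}\Psi(u_j)\Psi(u_{j'}).
$$
Integrating from $0$, and using monotonicity for $r<0$, we obtain $\P(E_Q\cap E_{Q'})\ls CF(u_j)F(u_{j'})$ for cells that are not close.

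For close cells $2^{|j-j'|}\ls\Delta^2/(|Q||Q'|)\ls C(v_jv_{j'})^C$. Together with $v_{j'}^2\ls v_j^2+|j-j'|$, this gives
$$
|j-j'|\ls C\log v_j,\qquad v_{j'}\ls Cv_j,\qquad \Delta\ls Cv_j^C|Q|.
$$
So at most $Cv_j^C$ cells are close to $Q$. By symmetry assume $u_j\ls u_{j'}$. Considering the sum of the two variables, we bound (\ref{second}) by $Cv_j^C\exp(-u_j^2/(1+r_0))$. As $r_0<1$, the sum of these bounds over all such $Q'$ is at most $CF(u_j)$.

Altogether $\E M^2\ls C(S+S^2)$, and $\P(M>0)\gs(\E M)^2/\E M^2\gs c\min\{1,S\}$.
\end{dwd}

\begin{dwd}[Proof of Theorem \ref{t3}]
The upper bound in (i) and the convergent case of (ii) follow from Proposition \ref{p1}. For the converse statements we use two observations. Since $\log2>1/2$, we have $2^jF(\sqrt j)\gs c$ for $j\gs1$. Also, for any numbers $u_j$,
\begin{equation}\label{negl}
\sum_{j:\,u_j>3v_j}2^jF(u_j)\ls C\sum_j2^je^{-v^2-3j}\ls CF(v).
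\end{equation}

(i) If $\phi_1<v_*$, then $B_H$ crosses $\phi$ with probability at least $\Psi(v_*)$. Otherwise take $v=\phi_1$ and $u_j=\max\{\phi_{j+1},v_j\}$ for $j\in L\N$. Each $u_j$ equals $\phi_{j+1}$ or $\sqrt j$. By (\ref{dya}), $\sum_j2^jF(u_j)\gs c\min\{1,I_{4/H}(\phi)\}$. The term $j=0$ equals $F(v)$, so by (\ref{negl}) discarding the levels with $u_j>3v_j$ costs only a constant factor. Now apply Proposition \ref{p2}.

\smallskip
(ii) Let $X^*=X^{v_*}$, and suppose that $I_{4/H}(\phi)=\infty$. Put $u_j=\max\{\phi_{j+1}+1/\phi_{j+1},v_j\}$. Since $F(u+1/u)\gs cF(u)$, the series $\sum_{j\in L\N}2^jF(u_j)$ diverges. By (\ref{negl}) it still diverges over the levels with $u_j\ls3v_j$. Apply Proposition \ref{p2} to finite pieces of its tails. With probability at least $c$, infinitely many levels $j$ contain a pair with $h=t-s\in[2^{-j-1},2^{-j}]$ and
$$
X^*(t)-X^*(s)>h^H\phi(h)+h^H/(3v_j).
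$$
Hence the event
$$
\limsup_{h=t-s\to0}\frac{|X^*(t)-X^*(s)|-h^H\phi(h)}{h}=+\infty
$$
has positive probability. It is not affected by adding a Lipschitz function to the path.

The covariance of $V$ lies between one half of that of $B_H$ and that of $B_H$. So the two Cameron--Martin spaces coincide, with equivalent norms, and $V$ can be expanded in an orthonormal basis of smooth functions. Thus $X^*$ is a series of independent Lipschitz processes. By Kolmogorov's zero-one law the event has probability one.

\smallskip
(iii) This is the classical first crossing argument (cf. \cite{CES}), arranged so that one endpoint moves at a time. Let $X$ be a $3$-twin, $\xi=\xi_X$ and $u=\phi_j$. As in Proposition \ref{p1}, we assume that $u$ is large and consider pairs with $2^{-j-1}<t-s\ls2^{-j}$. It suffices to bound by $C2^ju^{2/H}\Psi(u)$ the probability that $\xi(s,t)>u$ for one of them, since $-X$ is also a $3$-twin.

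Let $n=\lceil u^{1/H}\rceil$. Round $s$ up to $s_k$ and $t$ down to $t_k$ on the grid of mesh $2^{-j-k}/n$. Denote the pairs $(s_0,t_0),(s_1,t_0),(s_1,t_1),(s_2,t_1),\dots$ by $\pi_0,\pi_1,\dots$. There are at most $C2^{j+k}n^2$ possible values of $\pi_k$, and $\pi_k$ determines $\pi_{k-1}$. Put $x_k=u-1/(u(k+1))$. If $\xi(s,t)>u$, then there is a first $k$ with $\xi(\pi_k)>x_k$. The case $k=0$ has probability at most $C2^jn^2\Psi(u)$.

For $k\gs1$ the variables $\xi(\pi_{k-1})$ and $\xi(\pi_k)$ involve only three points, so they are jointly normal. Their $L_2$ distance satisfies $\varepsilon\ls C2^{-kH/2}/u$. Write $\xi(\pi_{k-1})=(1-\varepsilon^2/2)\xi(\pi_k)+\zeta$, where $\zeta$ is independent of $\xi(\pi_k)$ and has variance at most $\varepsilon^2$. The event $\{\xi(\pi_{k-1})\ls x_{k-1},\ \xi(\pi_k)>x_k\}$ forces
$$
\zeta\ls-\frac1{uk(k+1)}+\frac{\varepsilon^2u}2 .
$$
Its probability is therefore at most $C\Psi(u)\exp(-c2^{kH}k^{-4})$. Summing over $\pi_k$ and $k$ completes the proof.
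\end{dwd}

\section{The second order term}

We finish by returning to the form (\ref{bed}). Let $\ell(h)=\max\{1,\log(1/h)\}$. For $\beta\gs0$ and $u\gs1$ consider the inequality
\begin{equation}\label{fin}
|X(t)-X(s)|\ls h^H\sqrt{2\ell(h)+\beta\log\ell(h)+u^2}\quad\mbox{for all } s<t,\ h=t-s.
\end{equation}

\begin{coro}
If $\beta>1+4/H$, then for every process satisfying (\ref{gau}) the inequality (\ref{fin}) fails with probability at most $C_{H,\beta}\,u^{4/H-1}e^{-u^2/2}$, and $2$-twins of $B_H$ attain this order. If $\beta\ls1+4/H$, then for the $2$-twin $X^*$ it fails almost surely, for every $u$. For $3$-twins of $B_H$ and $\beta>1+2/H$ it fails with probability at most $C_{H,\beta}\,u^{2/H-1}e^{-u^2/2}$.
\end{coro}
\begin{dwd}
Let $\phi$ be the square root in (\ref{fin}), and let $\alpha\in\{2/H,4/H\}$. Up to factors depending on $H$ and $\beta$, the integral $I_\alpha(\phi)$ equals
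$$
e^{-u^2/2}\int_1^\infty(\ell+u^2)^{(\alpha-1)/2}\ell^{-\beta/2}d\ell .
$$
This is infinite for $\beta\ls\alpha+1$, and of order $u^{\alpha-1}e^{-u^2/2}$ otherwise. Apply Proposition \ref{p1} and Theorem \ref{t3}.
\end{dwd}

\begin{thebibliography}{99}
\footnotesize

\bibitem{Ass} \textsc{Assouad, P.} (1983), Plongements lipschitziens dans $\R^n$. \textit{Bull. Soc. Math. France} {\bf 111}, 429--448.
\bibitem{Bed2} \textsc{Bednorz, W.} (2007), H\"older continuity of random processes. arXiv:math/0703545.
\bibitem{Bed} \textsc{Bednorz, W.} (2014), Concentration via chaining method and its applications. arXiv preprint.
\bibitem{CES} \textsc{Chung, K.L., Erd\H os, P. and Sirao, T.} (1959), On the Lipschitz's condition for Brownian motion. \textit{J. Math. Soc. Japan} {\bf 11}, 263--274.
\bibitem{Dir} \textsc{Dirksen, S.} (2015), Tail bounds via generic chaining. \textit{Electron. J. Probab.} {\bf 20}. arXiv:1309.3522.
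\bibitem{DS} \textsc{D\"umbgen, L. and Spokoiny, V.G.} (2001), Multiscale testing of qualitative hypotheses. \textit{Ann. Statist.} {\bf 29}, 124--152.
\bibitem{FWY} \textsc{F\"ollmer, H., Wu, C.-T. and Yor, M.} (2000), On weak Brownian motions of arbitrary order. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 36}, 447--487.
\bibitem{KR} \textsc{Kwapie\'n, S. and Rosi\'nski, J.} (2004), Sample H\"older continuity of stochastic processes and majorizing measures. \textit{Seminar on Stochastic Analysis, Random Fields and Applications IV}, Birkh\"auser.
\bibitem{LZ} \textsc{Lee, C.Y. and Zhang, T.} (2026), Sharp moduli of continuity for Gaussian fields and stochastic PDEs via correlation bounds. arXiv:2607.20956.
\bibitem{Mies} \textsc{Mies, F.} (2026), Besov-Orlicz moduli of Brownian motion and polygonal partial sum processes. arXiv:2603.25966.
\bibitem{Tal} \textsc{Talagrand, M.} (2005), The generic chaining. \textit{Springer-Verlag}.
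\bibitem{Wea} \textsc{Weaver, N.} (1999), Lipschitz algebras. \textit{World Scientific}.

\end{thebibliography}
\end{document}
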